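# Optimality of Momentum LMS beyond Stationarity: Estimation, Tracking, and Regret with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least mean squares (LMS) filters, with or without momentum, store a few vectors, whereas least squares and the Kalman filter store a matrix. We determine what this saving costs on nonstationary data. Suppose that the $m$-dimensional parameter follows a Gauss–Markov model, and that the regressor covariance has a few large eigenspaces which move as a rotation-invariant Markov chain. We prove that an explicit momentum LMS filter is asymptotically optimal, with the exact constant, among all algorithms that retain $o(m^2)$ bits, including nonlinear and randomized ones. Three worst-case laws for subquadratic memory follow, and LMS attains each up to an absolute constant. Under persistent excitation with condition number $\kappa$, the loss of efficiency relative to least squares is of order $\kappa$. In natural units, the best tracking error is the square of the Kalman error. Without excitation, the best regret over $n$ samples is of order $\sqrt{mn}$, against $m\log(1+n/m)$ for least squares. With $m^{2-\delta}$ bits, these gaps can be powers of $m$.

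## 1 Introduction

An adaptive filter sees each sample once and must summarize the past in its state. For a regression with $m$ parameters, two sizes of state are in common use. Recursive least squares (RLS) and the Kalman filter keep an $m\times m$ matrix. LMS keeps one vector, and its momentum variants keep a few more.

For stationary data the smaller state costs little in the long run, since averaged LMS is asymptotically as accurate as least squares (Polyak and Juditsky, 1992). For nonstationary data, Guo (1994) and Guo and Ljung (1995) established stability and tracking bounds for both families, building on the conditional excitation condition of Guo (1990).

Jin, Zheng and Guo (2026) recently extended this theory to momentum LMS. Their momentum coefficient is at most proportional to the step-size, and their tracking bounds have the same order as those of LMS. Other analyses find that momentum amounts to a rescaled step-size (Yuan et al., 2016) or harms tracking (Sahu et al., 2026). These results concern particular recursions. They leave open how accurate a filter of this size can be once stationarity fails, and whether a better design could match the Kalman filter.

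An answer requires lower bounds for all algorithms with limited memory. Following Raz (2016), such bounds have been proved for i.i.d. Gaussian regression with little or no noise (Sharan et al., 2019; OpenAI, 2026) and for streaming linear prediction (Dagan et al., 2019). They involve no drift and do not give the exact risk. The bounds of Bresler et al. (2020) for Markovian regressors do not restrict memory. In continual learning, Chen et al. (2022) prove memory bounds for classification, and Li et al. (2025) study memory within a family of regularized estimators.

This paper makes three contributions.

- First, we find the exact optimal risk under subquadratic memory for a class of nonstationary regressors. It is given by a small system of Riccati equations and is attained by a momentum LMS filter. Within this class, momentum should follow the correlation of the parameter increments, and it gives no gain when they are independent.
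- Second, we determine the worst-case price of small memory in estimation and tracking. A single change of regressor covariance destroys the efficiency available on stationary data. In tracking, LMS never does worse than the square of the Kalman error, and no subquadratic-memory filter improves this law.
- Finally, we show that the square-root regret of LMS without excitation is optimal under subquadratic memory, although RLS has logarithmic regret on the same data.

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 states the results, and Section 5 describes the regressors used for the worst-case bounds. Section 6 concludes. The proofs are in the appendices.

## 2 Problem formulation

We divide the stream into windows of $h$ samples and consider the time-varying regression

$$Y_t=\Phi_t^\top\theta_t+V_t,\qquad t=1,2,\ldots \tag{1}$$

Here $\theta_t\in\mathbb R^m$, $m\ge3$, and the columns of $\Phi_t\in\mathbb R^{m\times h}$ are the regressors of window $t$. The usual sample-by-sample model is the case $h=1$. The noises $V_t\sim\mathcal N(0,I)$ are independent. The noise, parameter and regressor processes are mutually independent. We write $A_t=\Phi_t\Phi_t^\top$.

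### 2.1 Notations and assumptions

**Notations.** The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the semidefinite order by $\preceq$. The vector $e_1$ is the first coordinate vector. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

**Definition 1.** A *$B$-bit algorithm* has a state $M_t\in\{0,1\}^B$, with $M_0$ fixed. Both $M_t$ and the estimate $\check\theta_t$ are arbitrary measurable functions of $t,M_{t-1},\Phi_t,Y_t$ and a random seed independent of the data. The $i$th entry of its prediction $\check Y_t$ may use the same quantities, but only the first $i-1$ entries of $Y_t$. Its *relative memory* is

$$\zeta=(B+m\log m)/m^2 .$$

Only the information passed between windows is counted. A filter that keeps $B$ bits between samples is therefore a $B$-bit algorithm for every $h$.

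**Assumption 1.** The parameter $\theta_t$ is the first column of a matrix $X_t\in\mathbb R^{m\times d}$ satisfying $X_{t+1}=X_tF^\top+W_t$. The rows of $X_1$ are $\mathcal N(0,P_1)$, the rows of $W_t$ are $\mathcal N(0,Q)$, and all these rows are independent. Moreover, $P_1\succ0$ and $FF^\top+Q\succ0$.

For $d=1$ and $F=1$, the parameter is constant or a random walk. Larger $d$ allows correlated increments and trends.

A *regime* is a tuple $Z=(\Pi_a)$ of orthogonal projections with sum $I$. We call their ranges *blocks*.

**Assumption 2.** There is a Markov chain of regimes $Z_t=(\Pi_{t,a})$, possibly time-inhomogeneous and independent of the parameters and noise, with these properties.

1. The ranks $r_{t,a}$ are deterministic and at least $m/L$, for some $L\ge1$.
2. The law of $(Z_t,Z_{t+1})$ is invariant under every orthogonal transformation of $\mathbb R^m$.
3. Each overlap $\operatorname{tr}(\Pi_{t+1,a}\Pi_{t,b})$ has variance at most $m$.
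4. Given the chain, the $\Phi_t$ are independent and the law of $\Phi_t$ depends only on $t$ and $Z_t$. Moreover, $A_t=\sum_a\lambda_{t,a}\Pi_{t,a}$ with deterministic $\lambda_{t,a}\ge0$.

Under this assumption, algorithms know the model and are also told $Z_t$ during window $t$. The nonstationarity is summarized by the stochastic matrix

$$\pi_t(a,b)=\mathbb E\operatorname{tr}(\Pi_{t+1,a}\Pi_{t,b})/r_{t+1,a}.$$

**Remark 1.** Assumption 2 covers a fixed covariance in a random basis, for which $\pi_t=I$. It also covers abrupt switches to an independent basis, and the gradual drift of Section 5. No excitation is required.

## 3 The Optimal Momentum LMS Algorithm

Starting from $P_{1,a}=P_1$, define the deterministic $d\times d$ matrices

$$P^+_{t,a}=\big(P_{t,a}^{-1}+\lambda_{t,a}e_1e_1^\top\big)^{-1},\qquad
\bar P_{t,a}=FP^+_{t,a}F^\top+Q,\qquad
P_{t+1,a}=\sum_b\pi_t(a,b)\bar P_{t,b}. \tag{2}$$

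Let $p_{t,a}$ and $p^+_{t,a}=p_{t,a}/(1+\lambda_{t,a}p_{t,a})$ be the upper left entries of $P_{t,a}$ and $P^+_{t,a}$.

**Algorithm 1.** Set $\hat X_1=0$. For $t=1,2,\ldots$:

1. Predict $\hat Y_t=\Phi_t^\top\hat X_te_1$.
2. Update
$$\hat X_t^+=\hat X_t+\sum_a\Pi_{t,a}\Phi_t(Y_t-\hat Y_t)\,e_1^\top P^+_{t,a}. \tag{3}$$
3. Output $\hat\theta_t=\hat X_t^+e_1$, and set $\hat X_{t+1}=\hat X_t^+F^\top$.

Only $d$ vectors pass between windows. Call a window *orthogonal* if its regressors are nonzero and mutually orthogonal and the $\lambda_{t,a}$ are distinct. Each regressor $\varphi$ then lies in the block $a$ with $\lambda_{t,a}=\|\varphi\|^2$. In this case (3) can be carried out sample by sample in $O(md)$ operations, without the projections.

For example, let $X_t=(\theta_t,u_t)$ and $F=\left(\begin{smallmatrix}1&1\\0&\beta\end{smallmatrix}\right)$, so that the parameter velocity $u_t$ is autoregressive with coefficient $\beta$. For each sample $(\varphi,y)$ the algorithm performs

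$$g=\frac{\varphi\,(y-\varphi^\top\hat\theta)}{\delta+\|\varphi\|^2},\qquad \hat\theta\leftarrow\hat\theta+g,\qquad \hat u\leftarrow\hat u+\mu g,$$

with $\delta=1/p_{t,a}$ and $\mu=(P_{t,a})_{21}/p_{t,a}$. After each window it sets $\hat\theta\leftarrow\hat\theta+\hat u$ and then $\hat u\leftarrow\beta\hat u$. This is normalized LMS with momentum coefficient $\beta$. Unlike the heavy-ball recursion of Jin et al. (2026), it has separate gains for the estimate and the velocity.

**Remark 2.** The design is classical. It is the best linear Markovian filter of jump-system theory (Costa et al., 2005), and it is related to Wiener LMS (Lindbom et al., 2001) and probabilistic LMS (Fernandez-Bes et al., 2015). What is new is its optimality among all algorithms with subquadratic memory.

## 4 Main Results

Define

$$\mathcal E_t=\sum_a r_{t,a}\,p^+_{t,a},\qquad \mathcal P_t=h+\sum_a r_{t,a}\lambda_{t,a}\,p_{t,a}.$$

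For a horizon $T$, let $\chi\ge2$ be an upper bound, over $t\le T$, for $d$, $L$, $\|F\|$, $\lambda_{t,a}$, and the norms of $P_{t,a}$, $\bar P_{t,a}$ and their inverses.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Algorithm 1 satisfies $\mathbb E\|\theta_t-\hat\theta_t\|^2=\mathcal E_t$ and $\mathbb E\|Y_t-\hat Y_t\|^2=\mathcal P_t$.*

*(ii) Let $0<\eta<1$ and $\zeta\le(\eta/(\chi T))^C$. Then every $B$-bit algorithm satisfies, for all $t\le T$,*

$$\mathbb E\|\theta_t-\check\theta_t\|^2\ge\mathcal E_t-\eta m .$$

*If window $t$ is orthogonal, it also satisfies $\mathbb E\|Y_t-\check Y_t\|^2\ge\mathcal P_t-\eta m$.*

**Remark 3.** For fixed $T$ and $\chi$, Algorithm 1 can be run with $O(m\log m)$ bits at a cost $o(m)$ in risk. The optimal risk is therefore $(1+o(1))\mathcal E_t$ for every memory between that size and $o(m^2)$. For a random-walk parameter ($d=1$), the optimal filter has no momentum term. Thus no form of momentum, averaging or gain adaptation gives a first-order improvement in that case.

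**Remark 4.** If $\pi_t=I$, then (2) is the Kalman recursion, and nothing is lost. The whole cost of small memory lies in the last step of (2). When the covariance moves, the filter retains only the average error variance in each new block.

The following consequences concern arbitrary regressor sequences. Their upper bounds use the LMS recursion

$$\hat\theta_t=\hat\theta_{t-1}+\mu_t\Phi_t(Y_t-\Phi_t^\top\hat\theta_{t-1}),\qquad \hat\theta_0=0. \tag{4}$$

### 4.1 The Case of Constant Parameters

Let $\theta\sim\mathcal N(0,I)$ be constant. Consider deterministic regressors with $I\preceq A_t\preceq\kappa I$. After $n$ windows, least squares has risk $\mathcal L_n=\operatorname{tr}(A_1+\cdots+A_n)^{-1}$. Put

$$\rho(\kappa)=1+\frac{(\kappa^2-1)^2}{4\kappa(\kappa+3)(3\kappa+1)}\ \ge\ \frac{\kappa}{12}.$$

**Theorem 2.** *(i) On every such sequence, LMS with $\mu_t=1/(t+\kappa)$ has risk at most $\kappa(1+\kappa^2/n)\mathcal L_n$.*

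*(ii) Let $m$ and $n$ be even, $h=m$, $0<\eta<1$, $n\ge4/\eta$ and $\zeta\le(\eta/(2\kappa))^C$. For every $B$-bit algorithm there is such a sequence, in which $A_t$ changes only once, with*

$$\mathbb E\|\theta-\check\theta_n\|^2\ge(1-\eta)\rho(\kappa)\mathcal L_n .$$

Since $\rho(\kappa)>1$ for every $\kappa>1$, the efficiency of Polyak–Juditsky averaging has no counterpart for nonstationary regressors under subquadratic memory. The memory threshold does not depend on $n$.

### 4.2 The Case of Random Parameter Variations

Let $\theta_0=0$, and let the increments of $\theta_t$ be independent $\mathcal N(0,\omega^2I)$, with $0<\omega\le1$. Under full excitation, $A_t=I$, the steady-state Kalman error variance is of order $\omega$ per coordinate. We use this as the unit of error.

Let $\mathcal C(v)$ be the class of regressor sequences with $A_t\preceq I$ whose Kalman filtering covariance is at most $v\omega I$ at all times.

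**Theorem 3.** *Let $v\ge16$.*

*(i) On every sequence in $\mathcal C(v)$, LMS with $\mu_t=\omega$ has error covariance at most $41v^2\omega I$ at all times.*

*(ii) Let $m$ be even, $h=m/2$ and $\zeta\le(\omega/v)^C$. There is a random sequence with values in $\mathcal C(v)$ on which every $B$-bit algorithm satisfies*

$$\mathbb E\|\theta_t-\check\theta_t\|^2\ge v^2\omega m/200\qquad\text{for all }t\ge v^2/\omega .$$

So where the Kalman filter guarantees $v$, the best guarantee with small memory is of order $v^2$. For $B=m^{2-\delta}$ and fixed $\omega$, the ratio $v$ can be a positive power of $m$. The sequence in (ii) is persistently exciting and does not depend on the algorithm.

### 4.3 Prediction Analysis

We now drop all excitation conditions. Let $\theta\sim\mathcal N(0,I)$ be constant, and consider $n\ge m$ samples with regressors of norm at most one. The regret $\mathcal R_n$ is the expected sum of squared prediction errors minus the noise contribution $n$.

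**Theorem 4.** *(i) On every such sequence, sample-by-sample LMS with step-size $\sqrt{m/n}$ has $\mathcal R_n\le2\sqrt{mn}$. RLS with initial covariance $I$ has $\mathcal R_n\le2m\log(1+n/m)$.*

*(ii) Let $m$ be even, let $n=Tm/2$ for an integer $T\ge2$, and let $\zeta\le T^{-C}$. There is a random sequence of unit regressors on which every algorithm with $B$ bits has $\mathcal R_n\ge\sqrt{mn}/5$.*

Part (i) is classical and is included for comparison.

## 5 Rotating Subspaces

The worst-case lower bounds use one family of regimes. Let $m$ be even and $Z_t=(\Pi_t,I-\Pi_t)$, where $\Pi_1$ is a uniformly random projection of rank $m/2$.

A *turn of size $s\in[0,1]$* takes $\Pi$ to $\Pi'$ as follows. Draw independent uniform orthonormal bases $(u_i)$ of the range of $\Pi$ and $(w_i)$ of its kernel. Let $\Pi'$ project onto the span of the vectors $\sqrt{1-s}\,u_i+\sqrt s\,w_i$.

The space splits into $m/2$ planes invariant under both projections. Hence

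$$\Pi+\Pi'\text{ has eigenvalues }1\pm\sqrt{1-s}\text{, each of multiplicity }m/2,\qquad \Pi+\Pi'\succeq\tfrac s2 I. \tag{5}$$

All overlaps are deterministic, so any prescribed sequence of turns satisfies items 1–3 of Assumption 2. For $d=1$, $F=1$, $Q=q$ and a turn of size $s$, recursion (2) becomes

$$p_{t+1,1}=(1-s)p^+_{t,1}+s\,p^+_{t,2}+q,\qquad
p_{t+1,2}=(1-s)p^+_{t,2}+s\,p^+_{t,1}+q. \tag{6}$$

When $A_t=\Pi_t$, we take the columns of $\Phi_t$ to be a fresh uniform orthonormal basis of its range.

In that case a filter with small memory removes only the fraction $s$ of the hidden error that a turn brings into view. The Kalman filter remembers the previous subspace. By comparing the two, it obtains information about every hidden direction.

## 6 Conclusion

For regressor covariances that move isotropically, a momentum LMS filter is as accurate as any algorithm with subquadratic memory, and its risk is given by (2). The resulting worst-case gaps to least squares and the Kalman filter are therefore caused by the size of the state, and cannot be closed by a better recursion of that size.

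The exact result uses Gaussian noise, Markov regimes and rotation invariance. It does not cover tapped delay lines, whose shift structure permits fast least-squares algorithms. The exact risk for non-Markov regimes, and the best exponents in the memory conditions, remain open.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries and part (i)

For a regime $Z$ and positive definite $d\times d$ matrices $R=(R_a)$, let $\gamma_{Z,R}$ be the centered Gaussian law on $\mathbb R^{m\times d}$ with covariance $\sum_a\Pi_a\otimes R_a$. In a basis adapted to $Z$, its rows are independent, and those in block $a$ have covariance $R_a$.

Suppose that the prior of $X_t$ is a translate of $\gamma_{Z_t,R}$. Window $t$ adds $A_t\otimes e_1e_1^\top$ to its precision. The posterior is thus a translate of $\gamma_{Z_t,R^+}$, where $R^+$ is formed as in (2). Its mean is given by (3) with $R^+$ in place of $P^+$.

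The *stabilizer* of a regime is the product of the orthogonal groups of its blocks. By Assumption 2, the conditional law of $Z_t$ given $Z_{t+1}$ is invariant under the stabilizer of $Z_{t+1}$. A matrix commuting with this group is scalar on each block. Taking traces gives

$$\mathbb E[\Pi_{t,b}\mid Z_{t+1}]=\sum_a\pi_t(a,b)\Pi_{t+1,a}. \tag{7}$$

*Proof of (i).* Suppose that, given $Z_t$, the error $X_t-\hat X_t$ has second-moment matrix $\sum_a\Pi_{t,a}\otimes P_{t,a}$. This holds for $t=1$. The Kalman covariance formulas use only second moments, so steps 2 and 3 replace $P_{t,a}$ by $P^+_{t,a}$ and then by $\bar P_{t,a}$. The resulting error is independent of $Z_{t+1}$ given $Z_t$. Equation (7) completes the induction, and traces give both formulas. ∎

In the rest of this appendix, $O(x)$ denotes a quantity bounded in absolute value by $(\chi T/\eta)^{C_0}x$, with $C_0$ absolute. Let $H$ denote Shannon entropy. For a law $\gamma$ that may depend on $S$, write

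$$\mathsf D(X\mid S\,\|\,\gamma)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid S)\,\|\,\gamma\big).$$

We use the chain rule, convexity and data processing for relative entropy, and its superadditivity for a product reference law (Cover and Thomas, 2006). Conditioning additionally on a discrete variable $J$ increases $\mathsf D$ by at most $H(J)$. We also need three standard facts.

**(F1)** If an event has conditional $\gamma$-probability at most $e^{-x}$, then its true probability is at most $(\mathsf D+1)/x$. This is data processing applied to its indicator.

**(F2)** If $\gamma$ is Gaussian on $\mathbb R^n$ with mean $c$ and covariance at most $pI$, then $\mathbb E\|X-c\|^2\le4p(\mathsf D+n)$. This is the Donsker–Varadhan inequality for $\|x-c\|^2/(4p)$.

**(F3)** (Eldan, 2020; El Alaoui and Montanari, 2022.) Let $X$ have finite second moments, let $G$ be an independent standard Gaussian vector, and put $\Sigma_\tau=\operatorname{Cov}(X\mid\sqrt\tau X+G)$. Then

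$$\int_0^\infty\mathbb E\|\Sigma_\tau\|_F^2\,d\tau\le\operatorname{tr}\operatorname{Cov}(X).$$

Indeed, linear estimation shows that a further observation of precision $\delta$ lowers the mean-square error by at least $\delta\,\mathbb E\operatorname{tr}[\Sigma_\tau^2(I+\delta\Sigma_\tau)^{-1}]$. Let $\delta\to0$ and integrate.

### A.2 Forgetting the previous regime

The next lemma is the main step. It says that an error which is nearly Gaussian and isotropic within the old blocks is nearly Gaussian and isotropic within the new ones, even given a short message about the old regime. Spreading the cost of the message over many copies is a direct-sum argument in the spirit of Bar-Yossef et al. (2004).

**Lemma 1.** *Let $Z$ and $Z'=(\Pi'_a)$ be consecutive regimes, and let $r_a$ be the rank of $\Pi'_a$. Let $S$ be discrete and $\Xi\in\mathbb R^{m\times d}$ random, with $(S,\Xi)$ independent of $Z'$ given $Z$. Let $R=(R_b)$ be a function of $S$.*

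*Let the label $J$ be a discrete function of $(S,\Xi,Z')$. It equals either $*$ or a tuple $(J_a)$ such that all entries of $\Xi^\top\Pi'_a\Xi-r_aJ_a$ lie in $[-1,1]$. Assume that all $R_b$ and $J_a$ are symmetric with eigenvalues in $[1/(2\chi),2\chi]$. Put*

$$D=\mathsf D(\Xi\mid S,Z\,\|\,\gamma_{Z,R}),\qquad
D'=\mathbb E\big[\mathbf 1_{J\ne*}\,\mathrm{KL}(\mathrm{Law}(\Xi\mid S,J,Z')\,\|\,\gamma_{Z',J})\big].$$

*Let $\Sigma$ be the conditional second-moment matrix of $\operatorname{vec}\Xi$ given $(S,Z)$, and put $\Omega=\mathbb E\|\Sigma\|_F^2$. Then, for every integer $1\le N\le m/(dL)$,*

$$D'\le D+H(J)+\frac{H(S)}N+O\big(\sqrt{mN}\,(1+\Omega/m)\big).$$

*Proof.* Given $(S,Z)$, draw independent copies $\Xi_1,\ldots,\Xi_N$ of $\Xi$, independently of $Z'$. Let $\mathbf J=(J^1,\ldots,J^N)$ be their labels. Put $\mathcal I=\{j:J^j\ne*\}$, and let $\Xi_{\mathcal I}$ be the $m\times d|\mathcal I|$ matrix formed by these copies. Define

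$$\nu=\int\gamma_{z,R}^{\otimes\mathcal I}\;\mathbb P(Z\in dz\mid Z'),\qquad
\gamma'=\bigotimes_{j\in\mathcal I}\gamma_{Z',J^j},\qquad
\psi=\log\frac{d\nu}{d\gamma'} .$$

In the integral, $R$ and $\mathcal I$ are held fixed, and the law of $Z$ is conditioned on $Z'$ alone.

*Step 1: the entropy count.* Given $(S,Z')$, compare the law of $(Z,\Xi_1,\ldots,\Xi_N)$ with $\mathbb P(Z\in dz\mid Z')\,\gamma_{z,R}^{\otimes N}$. By the chain rule, the expected divergence is $ND$ plus the mutual information of $S$ and $Z$ given $Z'$. It is therefore at most $ND+H(S)$.

Discard $Z$, condition on $\mathbf J$, and then discard the copies outside $\mathcal I$. This gives

$$\mathsf D(\Xi_{\mathcal I}\mid S,\mathbf J,Z'\,\|\,\nu)\le ND+H(S)+NH(J).$$

On the other hand, superadditivity, followed by convexity to drop the other labels, gives

$$ND'\le\mathsf D(\Xi_{\mathcal I}\mid S,\mathbf J,Z'\,\|\,\gamma')
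=\mathsf D(\Xi_{\mathcal I}\mid S,\mathbf J,Z'\,\|\,\nu)+\mathbb E\psi(\Xi_{\mathcal I}).$$

It remains to show that $\mathbb E\psi(\Xi_{\mathcal I})\le O(N\sqrt{mN}(1+\Omega/m))$.

*Step 2: symmetry.* Fix $(S,\mathbf J,Z')$. Both $\nu$ and $\gamma'$ are invariant under the stabilizer of $Z'$, and hence so is $\psi$. Both are mixtures of centered Gaussian laws with precision at most $2\chi I$. Therefore $\|\nabla\psi(y)\|_F\le4\chi\|y\|_F$.

Let $G_a$ be the block-diagonal matrix with blocks $r_aJ^j_a$, $j\in\mathcal I$, and set

$$\mathcal O=\{y:\ y^\top\Pi'_ay=G_a\text{ for all }a\}.$$

This set is nonempty because $dN\le r_a$. It is a single orbit of the stabilizer, since matrices with equal Gram matrices differ by an orthogonal transformation. So $\psi$ equals a constant $\psi_0$ on $\mathcal O$. The points of $\mathcal O$ have norm $O(\sqrt{mN})$. If $\delta(y)$ is the Frobenius distance from $y$ to $\mathcal O$, the gradient bound gives

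$$|\psi(y)-\psi_0|=O\big(\sqrt{mN}\,\delta(y)+\delta(y)^2\big). \tag{8}$$

*Step 3: both laws are close to the orbit.* Polar decomposition in each block gives

$$\delta(y)^2\le\sum_a\big\|(y^\top\Pi'_ay)^{1/2}-G_a^{1/2}\big\|_F^2
\le\sum_a\frac{\|y^\top\Pi'_ay-G_a\|_F^2}{\lambda_{\min}(G_a)}. \tag{9}$$

For the second inequality, expand in the two eigenbases and use $(\sqrt x-\sqrt g)^2\le(x-g)^2/g$. Note that $\lambda_{\min}(G_a)\ge m/(2\chi L)$.

Under $\gamma'$, each entry of $y^\top\Pi'_ay-G_a$ has mean zero and variance $O(m)$. Hence $\int\delta^2\,d\gamma'=O(N^2)$.

For $y=\Xi_{\mathcal I}$, the entries in the diagonal blocks are at most one in absolute value. Every other entry has the form $x^\top\Pi'_ax'$, with $x$ and $x'$ columns of different copies. Given $(S,Z,Z')$, its second moment is $\operatorname{tr}(\Pi'_a\Sigma_1\Pi'_a\Sigma_2)\le\|\Sigma\|_F^2$, where $\Sigma_1,\Sigma_2$ are principal submatrices of $\Sigma$. Summing over all pairs of copies, whether or not they belong to $\mathcal I$, gives

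$$\mathbb E\,\delta(\Xi_{\mathcal I})^2=O\big(N^2(1+\Omega/m)\big).$$

Finally, $\int\psi\,d\gamma'=-\mathrm{KL}(\gamma'\|\nu)\le0$. Subtract this integral from $\psi(\Xi_{\mathcal I})$ and apply (8) to both terms. The Cauchy–Schwarz inequality and $N\le m$ give the required bound. ∎

### A.3 Proof of part (ii)

Fix the seed, and put $\varepsilon=\eta/(8\chi^2T)$, so that $e^{2T\varepsilon}\le2$. The exponent $C$ in the theorem will be chosen last. Since $\zeta\ge1/m$, the memory condition also makes $m$ larger than any prescribed $O(1)$ quantity.

We construct a modified experiment, which agrees with the original until a first *failure*. At the start of window $t$ it provides a discrete variable $S_t$. This variable determines the algorithm's state $M_{t-1}$, a center $c_t$, and matrices $R_t=(R_{t,a})$ with

$$e^{-2t\varepsilon}P_{t,a}\preceq R_{t,a}\preceq e^{2t\varepsilon}P_{t,a}. \tag{10}$$

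We track

$$D_t=\mathsf D(X_t-c_t\mid S_t,Z_t\,\|\,\gamma_{Z_t,R_t}).$$

Initially $c_1=0$, $R_{1,a}=P_1$ and $D_1=0$. For $t<T$, assume $D_t\le m$. This will be verified below, and it makes all implied constants independent of $t$.

*Step 1: the data and the drift.* Reveal $\Phi_t$, which is independent of $(S_t,X_t)$ given $Z_t$. Then reveal $Y_t$, and form $X_{t+1}=X_tF^\top+W_t$. Update the Gaussian reference law by the same operations. By the chain rule and data processing, the expected divergence remains at most $D_t$. The new reference has block covariances $\bar R_b$, obtained from $R_{t,b}$ by the first two steps of (2).

These steps preserve the relations $R\succeq\alpha P$ for $\alpha\le1$ and $R\preceq\alpha P$ for $\alpha\ge1$. So (10) also holds between $\bar R_b$ and $\bar P_{t,b}$.

*Step 2: a weak extra observation.* By (F2), the expected trace of the conditional covariance of $X_{t+1}$ is $O(m)$. Apply (F3) conditionally on the revealed variables. It gives a deterministic $\tau\in[0,\varepsilon/(2\chi)]$ such that, after also revealing $\sqrt\tau X_{t+1}+G$,

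$$\mathbb E\|\operatorname{Cov}(X_{t+1}\mid\text{revealed variables})\|_F^2=O(m). \tag{11}$$

The divergence again does not increase. The reference covariances become $R_b=(\bar R_b^{-1}+\tau I)^{-1}$, and $e^{-\varepsilon}\bar R_b\preceq R_b\preceq\bar R_b$.

*Step 3: centering.* Let $c_{t+1}$ be the conditional mean of $X_{t+1}$, rounded entrywise to the grid $m^{-1}\mathbb Z$. Moving a Gaussian reference to the true mean lowers the divergence, and the rounding adds $O(1)$. Set

$$\Xi=X_{t+1}-c_{t+1},\qquad S=(M_t,c_{t+1},R).$$

The pair $(S,Z_t)$ is a function of the revealed variables. Convexity and (11) show that, in the notation of Lemma 1,

$$D\le D_t+O(1),\qquad \Omega=O(m).$$

Also, $(S,\Xi)$ is independent of $Z_{t+1}$ given $Z_t$, by the Markov property.

*Step 4: the new regime.* Put $\tilde R_a=\sum_b\pi_t(a,b)R_b$. Round $\Xi^\top\Pi_{t+1,a}\Xi/r_{t+1,a}$ entrywise to the grid $m^{-1}\mathbb Z$, and call the result $J_a$.

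- If $e^{-\varepsilon}\tilde R_a\preceq J_a\preceq e^{\varepsilon}\tilde R_a$ for all $a$, set $J=(J_a)$ and $R_{t+1}=J$.
- Otherwise declare a failure. Set $J=*$ and $R_{t+1}=(P_{t+1,a})$. Replace $X_{t+1}$ by $c_{t+1}$ plus a fresh sample from $\gamma_{Z_{t+1},R_{t+1}}$.

Let $S_{t+1}=(S,J)$. Then (10) holds at time $t+1$. A failure contributes no divergence, so $D_{t+1}$ is the quantity $D'$ of Lemma 1. The construction uses no future regimes or regressors, so the independence properties in Steps 1 and 3 persist.

*Step 5: the growth of $D_t$.* The label has at most $Ld^2$ entries, each on a bounded grid, so $H(J)=O(\log m)$. The same bound holds for $H(R)$, since $R$ is a deterministic function of the previous label.

Each window increases $\mathbb E\|X_t\|_F^2+m$ by at most a fixed power of $\chi$, including the possible resampling. Hence $\log(2+\mathbb E\|c_{t+1}\|_F^2)=O(\log m)$. An integer-valued variable with second moment $x$ has entropy at most $\frac12\log(2\pi e(x+1))$. Applying this to the entries of $mc_{t+1}$ gives

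$$H(S)=O(B+m\log m)=O(\zeta m^2).$$

Take $N=\lceil\zeta^{2/3}m\rceil$, which is at most $m/(dL)$ when $C$ is large. Lemma 1 gives

$$D_{t+1}\le D_t+O(\zeta^{1/3}m).$$

Summing, $D_t=O(\zeta^{1/3}m)$ for $t\le T$. For large $C$ this is at most $m$, which closes the induction.

*Step 6: failures are rare.* There is a $\delta>0$ with $1/\delta=O(1)$ such that no failure occurs if both of the following hold:

- every overlap $\operatorname{tr}(\Pi_{t+1,a}\Pi_{t,b})$ is within $\delta m$ of its mean;
- every entry of $\Xi^\top\Pi_{t+1,a}\Xi-\sum_b\operatorname{tr}(\Pi_{t+1,a}\Pi_{t,b})R_b$ is at most $\delta m$ in absolute value.

The first condition fails with probability $O(1/m)$, by Chebyshev's inequality. Under the reference law, given $(S,Z_t,Z_{t+1})$, the entries in the second are centered Gaussian quadratic forms with at most $md$ eigenvalues, each $O(1)$. Bernstein's inequality bounds the reference probability of its violation by $e^{-m/K}$, with $K=O(1)$. By (F1), the true probability is $O((D+1)/m)$. Thus the probability of any failure before time $T$ is $O(\zeta^{1/3})$.

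*Step 7: the risk.* Let $g_1,\ldots,g_n$, $n\le m$, be independent Gaussian variables with variances $\sigma_i^2\le K$. Let each $\check g_i$ be a function of the earlier ones. Successive conditioning gives, for $u>0$,

$$\mathbb E\,e^{-u\sum(g_i-\check g_i)^2}\le\prod_i(1+2u\sigma_i^2)^{-1/2}\le e^{-u\sum\sigma_i^2+u^2K^2m}.$$

Consequently,

$$\mathbb P\Big(\sum_i(g_i-\check g_i)^2\le\sum_i\sigma_i^2-\eta m/4\Big)\le e^{-\eta^2m/(64K^2)}. \tag{12}$$

Under the reference law, given $(S_t,Z_t,\Phi_t,Y_t)$, the coordinates of $\theta_t$ in an adapted basis are independent Gaussians, and $\check\theta_t$ is fixed. By (10) and the choice of $\varepsilon$, their variances are $O(1)$ and sum to at least $\mathcal E_t-\eta m/4$.

Likewise, given $(S_t,Z_t,\Phi_t)$, the entries of $Y_t$ in an orthogonal window are independent Gaussians under the reference law. Their variances are $O(1)$ and sum to at least $\mathcal P_t-\eta m/4$.

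Apply (12), transfer it to the modified experiment by (F1), and then to the original by Step 6. With probability $1-O(\zeta^{1/3})$, the two losses are at least $\mathcal E_t-\eta m/2$ and $\mathcal P_t-\eta m/2$, respectively. The losses are nonnegative and these targets are $O(m)$. Taking expectations proves (ii) for large $C$. ∎

## Appendix B. Proofs of Theorems 2–4

### B.1 Proof of Theorem 2

(i) The initial error is contracted by at least $\prod_{t\le n}(1-\mu_t)=\kappa/(n+\kappa)$. The covariance due to noise is at most $\mu_tI$, by induction. Indeed, $(1-\mu_t)\mu_{t-1}=\mu_t$, so for $\lambda\in[1,\kappa]$,

$$(1-\mu_t\lambda)^2\mu_{t-1}+\mu_t^2\lambda\le(1-\mu_t\lambda)\mu_t+\mu_t^2\lambda=\mu_t .$$

The risk is therefore at most $(m/n)(1+\kappa^2/n)$, while $\mathcal L_n\ge m/(\kappa n)$.

(ii) Let $\Pi'$ be obtained from a uniform $\Pi$ by a turn of size $1/2$. Use $A_t=I+(\kappa-1)\Pi$ for the first $n/2$ windows and $A_t=I+(\kappa-1)\Pi'$ afterwards, with $\Phi_t=A_t^{1/2}$. By (5), every realization has

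$$\mathcal L_n=\frac{2m}{n}\cdot\frac{2(\kappa+1)}{\kappa^2+6\kappa+1}.$$

Merge each half of the stream into one window and rescale the parameter to $\sqrt{n/2}\,\theta$. We obtain two windows with eigenvalues $(\kappa,1)$ and prior variance $n/2\ge2/\eta$. Write the parameter as a $\mathcal N(0,(2/\eta)I)$ vector plus an independent Gaussian vector, and give the latter to the algorithm as part of its seed. Theorem 1 then applies with $P_1=2/\eta$, $T=2$ and $\chi=3\kappa/\eta$.

For infinite prior variance, (6) gives $p_{2,1}=p_{2,2}=(\kappa+1)/(2\kappa)$. Hence

$$\frac{\mathcal E_2}{m}=\frac12\Big(\frac{\kappa+1}{\kappa(\kappa+3)}+\frac{\kappa+1}{3\kappa+1}\Big)
=\rho(\kappa)\,\frac{2(\kappa+1)}{\kappa^2+6\kappa+1}\ \ge\ \frac16 .$$

With $P_1=2/\eta$, the variances after the first window are at least $1-\eta/2$ times their limiting values. The remaining steps of (2) preserve this relation.

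Apply Theorem 1 with accuracy $\eta/12$ and undo the rescaling. The risk averaged over $(\Pi,\Pi')$ is at least $(1-\eta)\rho(\kappa)\mathcal L_n$. Some realization has at least this risk. ∎

### B.2 Proof of Theorem 3

For a path $x_0=0,x_1,\ldots,x_t$, put

$$\mathcal J(x)=\sum_{j=1}^t\Big(\omega^{-2}\|x_j-x_{j-1}\|^2+x_j^\top A_jx_j\Big).$$

This is the quadratic form of the posterior precision of $(\theta_1,\ldots,\theta_t)$. Minimizing over $x_1,\ldots,x_{t-1}$ gives the precision of $\theta_t$. Thus the Kalman covariance at time $t$ is at most $v\omega I$ exactly when

$$\|x_t\|^2\le v\omega\,\mathcal J(x)\quad\text{for every path.} \tag{13}$$

(i) Fix $j\ge0$ and put $N=\lceil4v/\omega\rceil$. For $1\le i\le N$, let

$$z_i=(I-\omega A_{j+i})z_{i-1},\qquad a_i=z_{i-1}^\top A_{j+i}z_{i-1}.$$

Since $0\preceq A_{j+i}\preceq I$ and $\omega\le1$,

$$\|z_{i-1}\|^2-\|z_i\|^2\ge\omega a_i,\qquad
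\|z_i-z_{i-1}\|^2\le\omega^2a_i,\qquad
z_i^\top A_{j+i}z_i\le a_i .$$

Apply (13) to the path that vanishes up to time $j$ and equals $(i/N)z_i$ at time $j+i$. This gives

$$\|z_N\|^2\le v\omega\Big(\frac{2\|z_0\|^2}{N\omega^2}+3\sum_i a_i\Big)
\le\tfrac12\|z_0\|^2+3v\big(\|z_0\|^2-\|z_N\|^2\big).$$

Every product of $N$ consecutive LMS matrices therefore has squared norm at most $1-1/(2+6v)$. The covariance due to drift is at most $\omega^2N(2+6v)I\preceq40v^2\omega I$. The covariance due to noise is at most $\omega I$, because $(1-\omega\lambda)^2\omega+\omega^2\lambda\le\omega$ for $\lambda\in[0,1]$.

(ii) Put $\ell=\lceil1/\omega\rceil\le2/\omega$ and $s=64/v^2\le1/4$. Take $A_t=\Pi_t$, with a turn of size $s$ after every $\ell$ windows and no change in between.

We first check that every realization belongs to $\mathcal C(v)$. For $j>\ell$, the projections $\Pi_j$ and $\Pi_{j-\ell}$ differ by one turn, so (5) gives

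$$\tfrac s2\|x_j\|^2\le\|\Pi_jx_j\|^2+2\|\Pi_{j-\ell}x_{j-\ell}\|^2+2\|x_j-x_{j-\ell}\|^2 .$$

For $j\le\ell$ the same bound holds with $x_{j-\ell}=0$. Summing, and using the Cauchy–Schwarz inequality on the last term, gives $\sum_j\|x_j\|^2\le16\mathcal J(x)/s$. Therefore

$$\|x_t\|^2=\sum_j(x_j+x_{j-1})^\top(x_j-x_{j-1})
\le2\sqrt{16\mathcal J(x)/s}\,\sqrt{\omega^2\mathcal J(x)}=v\omega\mathcal J(x),$$

which is (13).

Now put $T=\lceil3/s\rceil\ell+1\le v^2/\omega$, and fix $t\ge T$. We restrict the algorithm to the last $T$ windows as follows. Include $\theta_{t-T}$ in the seed. In the first of these windows, generate $M_{t-T}$ from its conditional law given the seed and $Z_{t-T+1}$. By the Markov property, this reproduces the original experiment. Subtracting $\theta_{t-T}$ leaves a problem covered by Theorem 1, with $P_1=Q=\omega^2$.

The second block is unexcited, and $j$ consecutive transitions contain at most $\lceil j/\ell\rceil$ turns. Hence (6) gives

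$$p^+_{T,2}\ge\omega^2\sum_{j=0}^{T-1}(1-s)^{\lceil j/\ell\rceil}
\ge\omega\,\frac{1-s}{s}\,(1-e^{-3}).$$

It follows that $\mathcal E_T\ge(m/2)p^+_{T,2}\ge v^2\omega m/180$. We may take $\chi=\max\{T,\omega^{-2}\}$, which is polynomial in $v/\omega$. Theorem 1 with $\eta=\omega/8\le v^2\omega/2048$ gives the claim. ∎

### B.3 Proof of Theorem 4

(i) For LMS with step-size $\mu\le1$, the error $\tilde\theta_k$ satisfies

$$\mathbb E\|\tilde\theta_{k+1}\|^2\le\mathbb E\|\tilde\theta_k\|^2-\mu\,\mathbb E(\varphi_k^\top\tilde\theta_k)^2+\mu^2 .$$

Summing gives $\mathcal R_n\le m/\mu+\mu n$.

For RLS, the regret at sample $k$ is the posterior variance $a_k\le1$ of $\varphi_k^\top\theta$. Since $a_k\le2\log(1+a_k)$,

$$\mathcal R_n\le2\log\det\Big(I+\sum_k\varphi_k\varphi_k^\top\Big)\le2m\log(1+n/m).$$

(ii) Use $T$ orthogonal windows with $A_t=\Pi_t$ and a turn of size $s=1/T$ after each. By (6) with $q=0$, we have $p_{t,2}\ge(1-s)^{T-1}\ge1/e$ for $t\le T$.

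We claim that $p_{t,1}\ge b:=\sqrt s/3$ for $t\le T$. This holds for $t=1$. If it holds at time $t$, then

$$p_{t+1,1}\ge(1-s)\frac{b}{1+b}+\frac se\ge b-b^2-sb+\frac se\ge b,$$

because $1/9+\sqrt s/3\le1/e$ for $s\le1/2$.

Apply Theorem 1 with $\chi=6\sqrt T$ and $\eta=1/(100\sqrt T)$, and sum over the windows. Since $n=Tm/2$,

$$\mathcal R_n\ge nb-T\eta m=\Big(\frac1{3\sqrt2}-\frac{\sqrt2}{100}\Big)\sqrt{mn}\ge\frac{\sqrt{mn}}5 .\qquad∎$$
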